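# Topological lower bounds for nonnegative kernel estimators of densities and level sets on closed manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cholaquidis, Fraiman and Moreno estimate a density on an unknown $d$-dimensional submanifold with a nonnegative kernel of the Euclidean distance, and reach every rate $n^{-\alpha}$ with $\alpha<2/(d+4)$. We study when their estimator, with a vanishing and possibly data-driven bandwidth, can be faster for even one smooth positive density on a smooth closed orientable manifold. If the manifold admits no metric of positive scalar curvature, it cannot: the relative uniform error is eventually at least $c(\log n/n)^{2/(d+4)}$, where $c$ depends only on $d$ and on the kernel. We find the best $c$ for curves and for tori in the three-sphere. We then classify the manifolds on which some embedding and density give a faster rate, in three cases: $d\le3$; $d=4$ and simply connected; $d\ge5$ and 2-connected. Related bounds are proved for plug-in level sets. Finally, in every even dimension $d\ge4$ we construct a non-constant density for which every $\alpha<1/2$ is reached.

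## 1. Introduction

Directions, rotations, shapes and many high dimensional data sets take values on a manifold. A basic way to describe such data is through the level sets $L_f(\lambda)=\{x:f(x)\ge\lambda\}$ of their density $f$. For rates of estimation of these sets see [35] in Euclidean space, and [22], [5] on manifolds. In what follows the manifold is unknown.

More precisely, let $X_1,\dots,X_n$ be an iid sample of a random vector $X$ with density $f$ on a $d$-dimensional manifold $M\subset\mathbb R^D$. Cholaquidis, Fraiman and Moreno [12], building on [4], consider

$$\hat f_h(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{\|x-X_i\|}{h}\Big),\tag{1.1}$$

where $K$ is Gaussian, or a Lipschitz sub-Gaussian density, and $h\to0$. They prove that, away from the boundary, the uniform error can be made $o(n^{-\alpha})$ for every $\alpha<2/(d+4)$ [12, Theorem 4.2 and Remark 1]. From this they deduce the consistency of $L_{\hat f_h}(\lambda)$.

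Further upper bounds appear in [37] and [2]. Berenfeld and Hoffmann [3] use signed kernels of higher order and prove minimax lower bounds. A minimax bound concerns the worst member of a class, so it says nothing about the performance of (1.1) at a given distribution. On the real line this question was settled by Devroye and Penrod [14]: for nonnegative kernels, the expected $L^1$ error is asymptotically at least a universal constant times $n^{-2/5}$, for *every* density.

On a manifold the bias has an additional curvature term [23], [13], which may cancel the usual one. A remark after Theorem 3.5 of [2] associates the removal of the curvature term with flat spaces, such as curves and tori. We show that for (1.1) the $h^2$ term of the bias can never vanish identically on these spaces, and that the possibility of cancellation is governed by topology. For smooth positive densities on smooth closed orientable manifolds we prove the following.

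- A universal lower bound holds on every manifold that admits no metric of positive scalar curvature. Its constant does not depend on the embedding, the ambient dimension or the density.
- For 2-connected manifolds with $d\ge5$ this is the only obstruction to a faster rate.
- In low dimensions there are more obstructions. For $d\le3$ a faster rate occurs only on $S^2$ and $S^3$. Among simply connected 4-manifolds it occurs exactly on $S^4$, $\mathbb{CP}^2$ and $S^2\times S^2$.
- In even dimensions $d\ge4$, the bias of a non-constant density can vanish to all orders.

The lower bounds concern the estimator (1.1). They do not apply to signed kernels.

The geometric condition that arises is a spectral weakening of the pinching $|A|^2\le|H|^2/2$ between the second fundamental form and its trace. The pointwise pinching in dimensions three and four is studied in [18], [36]. The Gauss equation is combined with scalar curvature obstructions in [31], and with conformal changes and isotropic curvature in [11], in both cases to bound normal curvatures. Our existence proof adapts to submanifolds the surgery method of [17], [34], [26].

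## 2. Roadmap

Section 3 fixes the notation. Section 4 gives the asymptotic error of (1.1) under the best bandwidth, the universal lower bounds and the classification. Level sets are treated in Section 5. Section 6 constructs densities without bias, and Section 7 discusses some examples. The proofs are in the appendix.

## 3. Notation and geometric framework

A *pair* $(M,f)$ consists of a compact, connected, orientable $\mathcal C^\infty$ submanifold $M\subset\mathbb R^D$ without boundary, of dimension $d\ge1$, and a $\mathcal C^\infty$ density $f>0$ with respect to its volume measure. We write $g$ for the induced metric, $\rho$ for the geodesic distance, $d_H$ for the associated Hausdorff distance and $\Delta=\operatorname{div}\nabla$. The volume of the unit ball of $\mathbb R^d$ is $\sigma_d$.

Let $A$ be the second fundamental form, $H=\operatorname{tr}A$, and $A^\circ$ the trace-free part of $A$. In an orthonormal frame the Gauss equation reads $R_{ijkl}=\langle A_{ik},A_{jl}\rangle-\langle A_{il},A_{jk}\rangle$, so the scalar curvature is $R=|H|^2-|A|^2$. Define

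$$\mathcal L=\Delta+\omega,\qquad \omega=\tfrac12|A|^2-\tfrac14|H|^2=\tfrac14|H|^2-\tfrac12R.\tag{3.1}$$

For $d\ge2$ we also have

$$\omega=\frac{d\,|A^\circ|^2-(d-2)R}{4(d-1)}.\tag{3.2}$$

As in [12, Remark 2], the kernel $K:[0,\infty)\to[0,\infty)$ is Lipschitz, satisfies $K(t)\le C_1e^{-C_2t^2}$, and $\int_{\mathbb R^d}K(\|z\|)dz=1$. Put

$$m_K=\frac1{2d}\int_{\mathbb R^d}\|z\|^2K(\|z\|)dz,\qquad v_K=\int_{\mathbb R^d}K(\|z\|)^2dz,$$

$$\gamma=\Big(\frac{2d\,v_K}{d+4}\Big)^{1/2},\qquad r_n=\Big(\frac{\log n}n\Big)^{2/(d+4)}.$$

The bandwidth ranges over a deterministic interval $\mathcal H_n=[a_n,b_n]$ with $b_n\to0$ and $na_n^d/\log n\to\infty$. Enlarging $\mathcal H_n$ only strengthens a lower bound, so we also assume $a_n^2=o(r_n)$ and $b_n\ge1/\log n$.

A connected manifold is 2-connected if $\pi_1=\pi_2=0$. Such a manifold is spin. For a closed spin manifold $N$, $\alpha(N)\in KO_d$ denotes the index of its Dirac operator.

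## 4. Density estimation

We begin with the bias. The following expansion is known (see [23], [13]); we include its proof because the exact form of $\omega$ is essential.

**Proposition 1.** *For every pair, uniformly in $x\in M$, the density of $\|X-x\|$ at small $t>0$ is*

$$d\sigma_dt^{d-1}\Big[f(x)+\frac{t^2}{2d}\mathcal Lf(x)+O(t^4)\Big].\tag{4.1}$$

*Consequently $E\hat f_h=f+m_Kh^2\mathcal Lf+O(h^4)$ uniformly on $M$.*

**Definition 4.1.** A pair is *exceptional* if $\mathcal Lf\equiv0$. A manifold $N$ *carries* an exceptional pair if there is one, in some $\mathbb R^D$, with $M$ diffeomorphic to $N$.

The relative error under the best bandwidth is

$$\mathcal E_n=\inf_{h\in\mathcal H_n}\ \sup_{x\in M}\Big|\frac{\hat f_h(x)}{f(x)}-1\Big|.$$

The infimum is taken after seeing the sample and knowing $f$, as in the simulations of [12, Section 7.4]. A lower bound for $\mathcal E_n$ therefore covers every selection rule with values in $\mathcal H_n$. The absolute error has the same order, since $f$ is bounded above and below. Define the scale-invariant quantities

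$$\Lambda(M,f)=\inf_{t>0}\max_{x\in M}\Big\{m_Kt^2\frac{|\mathcal Lf(x)|}{f(x)}+\frac{\gamma}{\sqrt{t^df(x)}}\Big\},\qquad \Theta(M,f)=\max_M\frac{|\mathcal Lf|}{f^{1+2/d}}.$$

**Theorem 4.1.** *For every pair, $\liminf\mathcal E_n/r_n\ge\Lambda(M,f)$ a.s., and $\mathcal E_n/r_n\to\Lambda(M,f)$ in probability. Moreover,*

$$\Lambda(M,f)\ge(d+4)\Big(\frac{m_K\,\Theta(M,f)}d\Big)^{d/(d+4)}\Big(\frac\gamma4\Big)^{4/(d+4)},\tag{4.2}$$

*with equality if $f$ and $\omega$ are constant. If the pair is exceptional, then $\mathcal E_n=O((\log n/n)^{4/(d+8)})$ a.s.*

Thus the exponent $2/(d+4)$ can be improved exactly at the exceptional pairs. The next result, combined with (4.2), gives lower bounds that are free of the embedding and of the density.

**Theorem 4.2.** *Let $(M,f)$ be a pair.*

1. *If $d=1$, then $\Theta(M,f)\ge\pi^2$, with equality for the uniform law on a circle.*
2. *If $d=2$ and $M$ has genus $k\ge1$, then $\Theta(M,f)\ge4\pi k$. If in addition $M$ lies in $\mathbb R^3$ or in a round three-sphere, then $\Theta(M,f)\ge2\pi^2$, with equality for the uniform law on the Clifford torus $S^1\times S^1\subset\mathbb R^4$.*
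3. *If $d\ge3$ and $M$ admits no metric of positive scalar curvature, then $\Theta(M,f)\ge\theta_d$, where $\theta_d>0$ depends only on $d$.*

Our main result determines where exceptional pairs exist.

**Theorem 4.3.** *Let $N$ be a closed, connected, orientable smooth manifold of dimension $d$.*

1. *If $d\le3$, then $N$ carries an exceptional pair if and only if it is diffeomorphic to $S^2$ or $S^3$. For $d=2$ the only exceptional pairs are the uniform laws on round spheres.*
2. *If $d=4$ and $N$ is simply connected, then $N$ carries an exceptional pair if and only if it is diffeomorphic to $S^4$, $\mathbb{CP}^2$ or $S^2\times S^2$.*
3. *If $d\ge5$ and $N$ is 2-connected, then $N$ carries an exceptional pair if and only if it admits a metric of positive scalar curvature, that is, if and only if $\alpha(N)=0$.*

*In all these existence statements with $d\ge3$, the density can be chosen non-constant. In any dimension, if $N$ carries no exceptional pair, then $\max\mathcal Lf>0$ for every pair with $M$ diffeomorphic to $N$.*

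**Remark 1.** The condition $h\to0$ of [12] cannot simply be dropped. For the uniform law on a circle, $E\hat f_h/f$ does not depend on $x$, exceeds $1$ for small $h$, and tends to $0$ as $h\to\infty$. So the bias vanishes at some fixed bandwidth.

**Remark 2.** We do not have a classification outside the three cases of Theorem 4.3. We also do not know whether the bound $2\pi^2$ holds for tori in every codimension. By the proof of Theorem 4.2, it would follow from the Willmore conjecture in that generality.

## 5. Level set estimation

When there is no exceptional pair, the last assertion of Theorem 4.3 shows that the bias is *upward* somewhere. An upward bias places points of the estimated level set outside the true one, and the Hausdorff distance detects them.

**Theorem 5.1.** *Let $(M,f)$ be a pair.*

1. *Assume that $d\ge2$, $f(x_0)=\lambda$, $\nabla f(x_0)\ne0$ and $\mathcal Lf(x_0)>0$. Then*
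$$\liminf_{n\to\infty}\ r_n^{-1}\inf_{h\in\mathcal H_n}d_H\big(L_{\hat f_h}(\lambda),L_f(\lambda)\big)>0\quad a.s.$$
*In particular, if $d\ge2$, $M$ carries no exceptional pair and $f$ is constant on no open set, this holds for every $\lambda$ in some open interval.*
2. *Let $\lambda\in(\min f,\max f)$ be a regular value of $f$. There is $C$ such that*
$$d_H\big(L_{\hat f_h}(\lambda),L_f(\lambda)\big)\le C\sup_M|\hat f_h-f|$$
*whenever the right-hand side is small enough. Hence this distance is a.s. $O(r_n)$ for $h=\sqrt{r_n}$. For an exceptional pair it is a.s. $O((\log n/n)^{4/(d+8)})$ for $h=(\log n/n)^{1/(d+8)}$.*

## 6. Manifold density estimation without bias

In $\mathbb R^d$ no density equals its convolution with a probability kernel, as one sees from characteristic functions. On a manifold, a non-constant density can be reproduced exactly at all small bandwidths.

**Theorem 6.1.** *For every even $d\ge4$ there is a pair with $M\subset\mathbb R^{d+1}$ diffeomorphic to $(S^2)^{d/2}$ and $f$ non-constant, such that*

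$$P(\|X-x\|\le t)=\sigma_dt^df(x)\qquad\text{for all }x\in M,\ 0\le t\le2.\tag{6.1}$$

*If $K$ vanishes on $[1,\infty)$, then $E\hat f_h=f$ on $M$ for every $h\le2$. For every kernel of Section 3 and $h=1/\log n$,*

$$\sup_M|\hat f_h-f|=O\big(n^{-1/2}(\log n)^{(d+1)/2}\big)\quad a.s.,$$

*and the same bound holds for $d_H(L_{\hat f_h}(\lambda),L_f(\lambda))$ at every regular value $\lambda\in(\min f,\max f)$.*

For $d=4$ one may take

$$M=\{(z,y)\in\mathbb R^2\times\mathbb R^3:\ \|z\|^2+(\|y\|-2)^2=1\},\qquad f(z,y)=\frac1{32\pi^2\|y\|}.$$

The construction sweeps a manifold along two-dimensional spheres. Applied to a half-line, this operation produces the cone of Kowalski and Preiss [24], which satisfies the analogue of (6.1) with a constant weight.

## 7. Examples

### 7.1 The torus

The simulations of [12, Section 7.2] use a torus in $\mathbb R^3$. For the Gaussian kernel $K(t)=\pi^{-1}e^{-t^2}$ we have $m_K=1/4$ and $\gamma^2=1/(3\pi)$. By Theorems 4.1 and 4.2, for every torus in $\mathbb R^3$ or in a round three-sphere, and every smooth positive density on it,

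$$\liminf_{n\to\infty}\Big(\frac n{\log n}\Big)^{1/3}\mathcal E_n\ \ge\ \Big(\frac{9\pi}8\Big)^{1/3}\approx1.52\quad a.s.$$

For the uniform law on the Clifford torus this constant is the limit in probability. Tori of higher dimension admit no metric of positive scalar curvature [16], so they are covered by Theorem 4.2(3).

### 7.2 The two dimensional sphere and the rotation group

On the unit sphere $\omega=0$, and the Gaussian estimator equals $1-e^{-4/h^2}$ times the estimator of [19] with the von Mises kernel of concentration $2/h^2$. This is consistent with the nearly identical errors reported in [12, Section 7.4].

The rotation group $SO(3)$ has a metric of constant positive curvature. Nevertheless, by Theorem 4.3(1), no smooth embedding of it and no smooth positive density give a rate faster than $(\log n/n)^{2/7}$.

### 7.3 Exotic spheres

For $d=8k+1$ and $d=8k+2$, $k\ge1$, there are manifolds homeomorphic to $S^d$ with $\alpha\ne0$ [21]. On them the universal lower bound holds, whereas the standard sphere carries exceptional pairs. So the best rate that (1.1) can reach depends on the smooth structure of the support.

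## Appendix

### Proof of Proposition 1

Near $x$, write the points of $M$ as $x+u+\varphi(u)$, where $u\in T_xM$ and $\varphi(u)=\frac12A(u,u)+O(\|u\|^3)$ is normal. Put $u=s\theta$ with $\|\theta\|=1$, and $t=s(1+\|\varphi(s\theta)\|^2/s^2)^{1/2}$. For $s>0$ this is the distance to $x$, and $s=t-\frac18t^3|A(\theta,\theta)|^2+O(t^4)$.

The volume element is $(1+\frac12s^2|A(\theta,\cdot)|^2+O(s^3))s^{d-1}ds\,d\theta$, and the Christoffel symbols vanish at $u=0$. So the required density is $t^{d-1}\int_{S^{d-1}}G(t,\theta)d\theta$, where

$$G=f(x)+t\,df(\theta)+t^2\Big[\tfrac12\nabla^2f(\theta,\theta)+f(x)\Big(\tfrac12|A(\theta,\cdot)|^2-\tfrac{d+2}8|A(\theta,\theta)|^2\Big)\Big]+O(t^3).$$

The function $G$ is smooth and $G(-t,-\theta)=G(t,\theta)$, so its integral is even in $t$. The spherical averages of $\nabla^2f(\theta,\theta)$, $|A(\theta,\cdot)|^2$ and $|A(\theta,\theta)|^2$ are

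$$\frac{\Delta f}d,\qquad\frac{|A|^2}d,\qquad\frac{|H|^2+2|A|^2}{d(d+2)}.$$

This gives (4.1), uniformly by compactness. To obtain the bias, integrate against $h^{-d}K(t/h)$. Distances bounded away from zero contribute $O(e^{-c/h^2})$. ∎

### Proof of Theorem 4.1

Put $\xi_h=\hat f_h-E\hat f_h$ and $s_h=(\log n/(nh^d))^{1/2}$. Then $s_h\to0$ uniformly on $\mathcal H_n$, and $s_h=t^{-d/2}r_n$ for $h=t\sqrt{r_n}$. We need the following version of the law of the logarithm (see [15] for the Euclidean case).

**Lemma 1.**

*(a) There is $C$ such that a.s., for large $n$, $\sup_M|\xi_h|\le Cs_h$ for all $h\in\mathcal H_n$.*

*(b) For fixed $t>0$ and $h=t\sqrt{r_n}$, $\ \sup_M|\xi_h|/\sqrt f\le(\gamma+o_P(1))s_h$.*

*(c) Let $k\ge1$, $c,T>0$ and $0<\eta<1$. Let $S_n\subset M$ be deterministic sets which, for large $n$ and all $\varepsilon\in(0,1)$, contain at least $c\varepsilon^{-k}$ points at mutual Euclidean distances greater than $\varepsilon$. Then a.s., for large $n$, for every $h\in[a_n,T\sqrt{r_n}]$ and each choice of sign, there is $x\in S_n$ with*
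$$\pm\xi_h(x)\ge(1-\eta)\gamma\sqrt{kf(x)/d}\ s_h.$$

*Proof.* On $M\times\mathcal H_n$ the function $\xi_h(x)$ is Lipschitz in $(x,h)$ with constant $O(a_n^{-d-2})=O(n^3)$. We may therefore restrict $h$, and in (a) and (b) also $x$, to nets of mesh $n^{-4}$. These have polynomial size, and the error is $O(1/n)=o(s_h)$.

By (4.1), $EK(\|x-X\|/h)^2=h^dv_Kf(x)(1+o(1))$ uniformly. For fixed $z>0$, Bernstein's inequality gives

$$P\big(|\xi_h(x)|>z\sqrt{v_Kf(x)}\,s_h\big)\le2n^{-z^2/2+o(1)}.\tag{A.1}$$

Taking $z$ large and using the Borel–Cantelli lemma proves (a).

For (b), apply (A.1) with $z^2>2d/(d+4)$ on a net of $M$ of mesh $h/\log n$, which has $n^{d/(d+4)+o(1)}$ points. If $\|x-x'\|\le h/\log n$, the variable $K(\|x-X\|/h)-K(\|x'-X\|/h)$ is $O(1/\log n)$ and has second moment $O(h^d/\log n)$. Hence, for each $\eta>0$, Bernstein's inequality gives $P(|\xi_h(x)-\xi_h(x')|>\eta s_h)\le2e^{-c_\eta\log^2n}$. A union bound over the fine net proves (b).

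For (c), fix $h$ and choose $x_1,\dots,x_J\in S_n$ at mutual distances greater than $2h\log n$, with $J\ge n^{k/(d+4)-o(1)}$. Replace $K$ by $\bar K=K\mathbb 1_{[0,\log n]}$, which changes $\xi_h$ by $o(1/n)$. Put $Y_j=\sum_i\bar K(\|x_j-X_i\|/h)$.

Suppose first that the sample size is Poisson with mean $n$, which does not change $EY_j$. Then the $Y_j$ are independent, with variances $\tau_j^2=nh^dv_Kf(x_j)(1+o(1))$, and

$$\log Ee^{s(Y_j-EY_j)}=nE\big(e^{s\bar K}-1-s\bar K\big),\qquad \bar K=\bar K(\|x_j-X\|/h).$$

For fixed $u\in\mathbb R$, the number $s=u\sqrt{\log n}/\tau_j$ tends to zero, so this expression is $(u^2/2+o(1))\log n$. The Gärtner–Ellis theorem gives

$$P\big(\pm(Y_j-EY_j)>z\tau_j\sqrt{\log n}\big)\ge n^{-z^2/2+o(1)}.$$

This is uniform in $j$ and $h$, since the argument applies along any sequence of choices.

Take $(1-\eta)\sqrt{2k/(d+4)}<z<\sqrt{2k/(d+4)}$. By independence, the probability that none of these $J$ events occurs is at most $\exp(-n^\delta)$ for some $\delta>0$. Conditioning the sample size to equal $n$ multiplies this bound by at most $e\sqrt n$. A union bound over the net of bandwidths and the Borel–Cantelli lemma finish the proof. ∎

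We now prove the theorem. Write $\Lambda=\Lambda(M,f)$. Proposition 1 and Lemma 1(b), with $t$ nearly optimal, give $\mathcal E_n/r_n\le\Lambda+o_P(1)$. If the pair is exceptional, then $\Lambda=0$, and Lemma 1(a) with $h=(\log n/n)^{1/(d+8)}$ gives $\mathcal E_n=O(h^4+s_h)=O(h^4)$ a.s.

Suppose that $\mathcal Lf\not\equiv0$. If $h\ge T\sqrt{r_n}$ with $T\ge1$, the relative error at a fixed point where $\mathcal Lf\ne0$ is eventually at least $ch^2-Cs_h\ge(cT^2-C)r_n$. Fix $T$ with $cT^2-C\ge\Lambda$.

Cover $M$ by finitely many open sets, on each of which $\mathcal Lf/f$ oscillates by at most $\eta$ and $\inf f^{-1/2}\ge(1-\eta)\sup f^{-1/2}$. Given $h=t\sqrt{r_n}\in\mathcal H_n$ with $t\le T$, let $x_t$ attain the maximum in the definition of $\Lambda$. Apply Lemma 1(c), with $k=d$ and the sign of $\mathcal Lf(x_t)$, to a set of the cover containing $x_t$. At the point obtained, the relative error is at least

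$$r_n\big[(1-\eta)^2\Lambda-m_KT^2\eta-o(1)\big],$$

uniformly in $t$. Letting $\eta\to0$ proves the lower bound.

Finally, for $a\ge0$ and $b>0$,

$$\inf_{t>0}\big(at^2+bt^{-d/2}\big)=(d+4)(a/d)^{d/(d+4)}(b/4)^{4/(d+4)}.$$

Thus (4.2) is the inequality $\inf_t\max_x\ge\max_x\inf_t$. It is an equality when nothing depends on $x$. ∎

### Proof of Theorem 4.2

Write $\Theta=\Theta(M,f)$. We use the Fenchel–Borsuk theorem [6]: a closed curve in $\mathbb R^D$ with curvature $\kappa$ satisfies $\int\kappa\ge2\pi$, and equality forces it to be planar.

*Point 1.* Here $\omega=\kappa^2/4$. Integration by parts and the Cauchy–Schwarz inequality give

$$\Theta=\Theta\int f\ge\int\frac{\mathcal Lf}{f^2}=2\int\frac{f'^2}{f^3}+\frac14\int\frac{\kappa^2}f\ge\frac14\Big(\int\kappa\Big)^2\ge\pi^2.$$

For the uniform law on the unit circle, $\omega=1/4$ and $f=1/(2\pi)$, so $\Theta=\pi^2$.

*Point 2.* Let $W=\frac14\int|H|^2$ be the Willmore energy. By (3.1) and the Gauss–Bonnet theorem,

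$$\Theta\ge\int\frac{\mathcal Lf}f=\int|\nabla\log f|^2+\int\omega\ \ge\ W+4\pi(k-1).\tag{A.2}$$

Every closed surface in $\mathbb R^D$ has $W\ge4\pi$ [10]. An embedded surface of positive genus in $\mathbb R^3$ or in a round three-sphere has $W\ge2\pi^2$ [27]. On the product of two unit circles, $\omega=1/2$ and the area is $4\pi^2$, so the uniform law has $\Theta=2\pi^2$.

*Point 3.* For every smooth $\psi$, integration by parts gives

$$\int\psi^2\frac{\mathcal Lf}f-\int\big(\omega\psi^2-|\nabla\psi|^2\big)=\int|\nabla\psi-\psi\nabla\log f|^2\ge0.\tag{A.3}$$

Let $a=4(d-1)/(d-2)$, and let $\psi>0$ be a first eigenfunction of $-a\Delta+R$. Its eigenvalue is nonpositive, since otherwise $\psi^{4/(d-2)}g$ would have positive scalar curvature. Hence $-\int R\psi^2\ge a\int|\nabla\psi|^2$. Hölder's inequality, (A.3) and (3.1) yield

$$\Theta\,\|\psi\|_{2d/(d-2)}^2\ge\Theta\int f^{2/d}\psi^2\ge\Big(\frac a2-1\Big)\int|\nabla\psi|^2+\frac14\int|H|^2\psi^2.$$

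The Michael–Simon inequality [29] states that $\|v\|_{d/(d-1)}\le c_d\int(|\nabla v|+|H||v|)$, with $c_d$ depending only on $d$. Applying it to $v=\psi^{2(d-1)/(d-2)}$ and using the Cauchy–Schwarz inequality, we get

$$\|\psi\|_{2d/(d-2)}^2\le c_d'\int\big(|\nabla\psi|^2+|H|^2\psi^2\big).$$

Since $a/2-1>1$, it follows that $\Theta\ge1/(4c_d')$. ∎

### Proof of Theorem 4.3

We first prove the obstructions and then give the constructions.

**Obstructions.** Let $(M,f)$ be exceptional. Only the inequality $\mathcal Lf\le0$ is needed in dimensions two to four.

*Dimensions one and two.* Theorem 4.2 excludes $d=1$. If $d=2$, then $\omega=\frac12|A^\circ|^2$ by (3.2). The identity in (A.2) forces $f$ to be constant and $A^\circ=0$. So $M$ is totally umbilic, hence a round sphere. Conversely, the uniform law on a round two-sphere is exceptional.

*Dimension three.* By Perelman's solution of the Poincaré conjecture [30], it is enough to prove that $M$ is simply connected. We use geodesics of a conformal metric, a familiar device for spectral Ricci bounds (see [1] and its references), together with a bound on their holonomy.

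Put $\phi=2\log f$ and $\tilde g=e^{2\phi}g$. If $\pi_1(M)\ne0$, there is a closed $\tilde g$-geodesic $\Gamma$ of least length in a nontrivial free homotopy class. Parametrize it by $g$-arclength $s$, with unit tangent $E_1$, and let primes denote derivatives in $s$. The geodesic equation says that $k=\nabla_{E_1}E_1$ is the component of $\nabla\phi$ normal to $\Gamma$. Hence

$$|\nabla\phi|^2=\phi'^2+|k|^2,\qquad\nabla^2\phi(E_1,E_1)=\phi''-|k|^2.$$

The curvature $\kappa$ of $\Gamma$ in $\mathbb R^D$ satisfies $\kappa^2=|k|^2+|A_{11}|^2$.

Since $M$ is orientable, the holonomy of the normal bundle of $\Gamma$ in $(M,g)$ is a rotation, by an angle $\vartheta\in[-\pi,\pi]$. Rotating a parallel normal frame with angular speed $\theta'=-\vartheta\kappa/\int\kappa$, we obtain a periodic $g$-orthonormal normal frame $E_2,E_3$ of class $\mathcal C^1$.

The normal connection on unit fields is conformally invariant. Adding the second variations of $\tilde g$-length in the directions $e^{-\phi/2}E_2$ and $e^{-\phi/2}E_3$ therefore gives

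$$0\le\int\Big[\tfrac12\phi'^2+2\theta'^2-\widetilde{\operatorname{Ric}}(E_1,E_1)\Big]ds.\tag{A.4}$$

In dimension three, $\widetilde{\operatorname{Ric}}=\operatorname{Ric}-\nabla^2\phi+d\phi\otimes d\phi-(\Delta\phi+|\nabla\phi|^2)g$. Also $-\Delta\phi=-2\Delta f/f+\frac12|\nabla\phi|^2\ge2\omega+\frac12|\nabla\phi|^2$. Thus

$$\widetilde{\operatorname{Ric}}(E_1,E_1)=\operatorname{Ric}(E_1,E_1)-\phi''-\Delta\phi\ \ge\ \operatorname{Ric}(E_1,E_1)+2\omega-\phi''+\tfrac12\phi'^2+\tfrac12|k|^2.$$

Put $S=A_{22}+A_{33}$ and $Q=|A_{12}|^2+|A_{13}|^2$. The Gauss equation and the bound $|A|^2\ge|A_{11}|^2+2Q+\frac12|S|^2$ give

$$\operatorname{Ric}(E_1,E_1)=\langle A_{11},S\rangle-Q,\qquad2\omega\ge\tfrac12|A_{11}|^2+2Q-\langle A_{11},S\rangle.$$

Substituting in (A.4), and using $|\vartheta|\le\pi$ and $\int\kappa\ge2\pi$, we obtain

$$\frac12\int\kappa^2+\int Q\ \le\ 2\int\theta'^2=\frac{2\vartheta^2}{(\int\kappa)^2}\int\kappa^2\ \le\ \frac12\int\kappa^2.$$

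So $Q\equiv0$, $|\vartheta|=\pi$ and $\int\kappa=2\pi$. In particular $\Gamma$ is planar.

Let $E$ be a parallel section of the normal bundle of $\Gamma$ in $M$. Since $Q\equiv0$, its derivative in $\mathbb R^D$ is a multiple of $E_1$. Hence the component of $E$ orthogonal to the plane of $\Gamma$ is constant, and so is its coordinate along the unit normal of $\Gamma$ in that plane. Therefore $E$ is periodic and $\vartheta=0$, a contradiction.

*Dimension four.* The isotropic curvature of an orthonormal frame is

$$I=R_{1313}+R_{1414}+R_{2323}+R_{2424}-2R_{1234}.$$

It equals $R/3$ plus a linear expression in the Weyl tensor. The metric $\tilde g=f^2g$ has $f^2\tilde R=R-6\Delta f/f$. So, in the rescaled frame,

$$f^2\tilde I=I-2\Delta f/f\ge I+2\omega.$$

Put $S_1=A_{11}+A_{22}$, $S_2=A_{33}+A_{44}$ and $Q=\sum_{i\le2<j}|A_{ij}|^2$. The Gauss equation gives $2|R_{1234}|\le Q$ and then $I\ge\langle S_1,S_2\rangle-2Q$. The bound $|A|^2\ge2Q+\frac12|S_1|^2+\frac12|S_2|^2$ gives $2\omega\ge2Q-\langle S_1,S_2\rangle$. Thus $\tilde g$ has nonnegative isotropic curvature.

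Let $M$ be simply connected. If $\tilde g$ is reducible, de Rham's theorem writes $M$ as a product of closed simply connected manifolds, so $M$ is $S^2\times S^2$.

Otherwise we use the following result ([32, Theorem 1.1] with [8]; see also [28]). A closed, orientable, locally irreducible manifold with nonnegative isotropic curvature admits a metric of positive isotropic curvature, or is locally symmetric, or is biholomorphic to a complex projective space. A simply connected 4-manifold of the first kind is diffeomorphic to $S^4$ [20], [9]. The compact, simply connected, irreducible symmetric spaces of dimension four are $S^4$ and $\mathbb{CP}^2$. This proves necessity in point 2.

*Dimension at least five.* By Theorem 4.2(3), $M$ admits a metric of positive scalar curvature. For a spin manifold this implies $\alpha=0$ [21].

**Constructions.** For an immersion into a Euclidean space put

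$$V=|H|^2-2|A|^2=-4\omega.$$

This quantity is additive when $A$ is split into mutually orthogonal normal components. On the unit sphere $S^m$ it equals $m(m-2)$.

Call a closed manifold, possibly disconnected, *positive* if it has an immersion with $V>0$. It then has such an embedding: append a small multiple of any embedding as new coordinates.

**Lemma 2.** *If a pair satisfies $\mathcal Lf\le0$, then $M$ carries an exceptional pair. A connected orientable positive manifold carries one with non-constant density.*

*Proof.* The top eigenvalue of $\mathcal L$ is $\mu(M)=\sup_\psi\int(\omega\psi^2-|\nabla\psi|^2)/\int\psi^2$, and it has a smooth positive eigenfunction. By (A.3), $\mu(M)\le0$.

Take a local coordinate $\ell$ and a nonzero smooth function $\chi$ supported in a small ball of its chart. Put $u=j^{-3/2}\chi\sin(j\ell)$ and $M_t=\{(x,tu(x)):x\in M\}$. As $j\to\infty$ we have $\nabla u=O(j^{-1/2})$, and the second fundamental form of $M_1$ is

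$$\big(0,-j^{1/2}\chi\sin(j\ell)\,d\ell\otimes d\ell\big)+O(1).$$

So on $M_1$, $\omega=\frac j4\chi^2\sin^2(j\ell)|\nabla\ell|^4+O(j^{1/2})$. Testing with $\psi=1$ gives $\mu(M_1)>0$ for large $j$.

The Rayleigh formula shows that $\mu(M_t)$ is continuous in $t$, so it vanishes for some $t\in[0,1)$. The corresponding positive eigenfunction, normalized, is the required density.

If $V>0$ on $M$, start from the uniform law. Outside the support of $\chi$ we still have $\omega<0$ on $M_t$, so the resulting density is not constant. ∎

**Lemma 3.** *Let $\pi:E\to B$ be a compact smooth fibre bundle, where $B$ may have boundary, and let $\iota:B\to\mathbb R^D$ be an immersion. Let $G:E\times[0,\varepsilon_0]\to\mathbb R^D$ be smooth. Suppose that $G(\cdot,0)$ immerses each fibre $E_b$ in $(d\iota\,T_bB)^\perp$ with $V>0$. Then $F_\varepsilon=\iota\circ\pi+\varepsilon G(\cdot,\varepsilon)$ is an immersion with $V>0$ for all small $\varepsilon>0$.*

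*Proof.* Work in finitely many local trivializations, with coordinates $(b,y)$. The 2-jet at $u=0$ of

$$(u,y)\mapsto\varepsilon^{-1}\big[F_\varepsilon(b+\varepsilon u,y)-\iota(b)\big]$$

converges, uniformly in $(b,y)$, to that of $(u,y)\mapsto d\iota_b(u)+G(b,y,0)$. The limit is the orthogonal product of a flat space with the immersed fibre, so it has $V>0$. Being an immersion with $V>0$ is an open and scale-invariant condition on 2-jets. ∎

**Lemma 4.** *A manifold obtained from a positive manifold by a surgery of codimension $q\ge4$ is positive.*

*Proof.* Let $F:N\to\mathbb R^D$ have $V\ge v_0>0$, and give $N$ the induced metric. Let $S^p\subset N$ be the surgery sphere, with $p+q=d$. By uniqueness of tubular neighbourhoods, we may assume that its framed neighbourhood is $(x,v)\mapsto\exp_xv$, where the normal spaces are identified with $\mathbb R^q$ by an orthonormal frame. Put $m=q-1\ge3$.

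*The handle.* Fix a collar $S^p\times[0,2]$ of the disc $B^{p+1}$, with $t=0$ on the boundary. By general position, for large $D'$ there is an immersion $\iota:B^{p+1}\to\mathbb R^D\times\mathbb R\times\mathbb R^{D'}$ equal to $(F(x),t,0)$ on the collar. Let $\beta(t)$ be smooth, equal to $0$ near $0$ and to $\pi/2$ on $[1,2]$. Map $B^{p+1}\times S^m$ by

$$\big(F(\exp_x(\varepsilon\cos\beta(t)\,v)),\ t,\ 0,\ \varepsilon\sin\beta(t)\,v\big)$$

over the collar, and by $(\iota,\varepsilon v)$ elsewhere.

This map has the form in Lemma 3, and the limiting fibres are unit round $m$-spheres normal to the base. So it has $V>0$ for all $\varepsilon\le\varepsilon_1$, for some $\varepsilon_1>0$. Near its boundary it is the cylinder $\{r=\varepsilon\}\times\text{interval}$, where $r$ is the distance to $S^p$ in $N$.

*The neck.* It remains to join $N$ to such a cylinder. We use the bending construction of [17]. Let $(r(s),t(s))$ be a plane curve with $r'=-\cos\theta$, $t'=\sin\theta$, $0\le\theta\le\pi/2$ and $\kappa=\theta'\ge0$. Consider the hypersurface

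$$\{(y,t(s)):r(y)=r(s)\}\subset N\times\mathbb R,$$

immersed in $\mathbb R^{D+1}$ by $F\times\mathrm{id}$. Its second fundamental form has two orthogonal components.

The first component is the restriction of the second fundamental form of $N\times\mathbb R$. Up to sign, it is obtained from that of $N$ by inserting a factor $\cos\theta$ for each radial argument. It contributes at least $v_0-C\sin^2\theta$ to $V$.

The second component is the second fundamental form within $N\times\mathbb R$. It equals $-\kappa$ along the curve and $\sin\theta\,\nabla^2r$ on the level sets of $r$. With $\sigma=\sin\theta/r$, its eigenvalues are $-\kappa$ (once), $\sigma(1+O(r))$ ($m$ times) and $O(r\sigma)$ ($p$ times). Altogether,

$$V\ge v_0+m(m-2)\sigma^2-2m\kappa\sigma-\kappa^2-Cr(\sigma^2+\kappa\sigma).$$

Suppose that $0\le\kappa\le\sigma/4+\delta$. Since $m(m-2)-m/2-1/8\ge11/8$, there are $r_0\le\varepsilon_1$ and $\delta>0$ such that, for $r\le r_0$,

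$$V\ge v_0+\sigma^2-C'\delta\sigma-2\delta^2>0.$$

Start the curve at $r=r_0$, $t=\theta=0$, and solve $\theta'=\sigma/4+\delta b(s)$, where $0\le b\le1$ is a nonzero bump function supported in a short initial interval. The hypersurface joins $N\times\{0\}$ smoothly.

After the bump, $\theta>0$ and $r^{1/4}\sin\theta$ is constant. So $r$ and $\theta'$ stay bounded away from zero, and $\theta$ crosses $\pi/2$ in finite time. Multiply the right-hand side of the equation by a smooth cutoff that decreases to zero on a short interval near that time. By the intermediate value theorem, its position can be chosen so that the final angle is exactly $\pi/2$. The bound on $\kappa$ is preserved.

The neck ends in a cylinder of radius $\varepsilon\le\varepsilon_1$, to which we attach a translate of the handle. ∎

*Projective planes.* Let $\mathbb F=\mathbb C$ or $\mathbb H$, of real dimension $a=2$ or $4$. Embed $\mathbb{FP}^2$ in the Hermitian matrices by $[y]\mapsto yy^*$, $\|y\|=1$. This embedding is homogeneous, and $\|xx^*-yy^*\|^2=2(1-|x^*y|^2)$.

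For uniform $y$, the variable $1-|x^*y|^2$ has the Beta$(a,a/2)$ law. So the distance to a fixed point has density proportional to $t^{2a-1}(1-t^2/2)^{a/2-1}$. Comparison with (4.1) gives $\omega=-a(a-2)$. Thus the uniform law on $\mathbb{CP}^2$ is exceptional, and $\mathbb{HP}^2$ has $V>0$.

*Existence for $d=3,4$.* The round spheres $S^3$ and $S^4$ are positive, so Lemma 2 applies. The manifold $S^2\times S^2$ is covered by (4.1) and Theorem 6.1, whose proof does not use the present theorem.

For $\mathbb{CP}^2$ it remains to make the density non-constant. By (3.2), $-\mathcal L$ is the conformal Laplacian minus a multiple of $|A^\circ|^2$, and $|A^\circ|^2g$ is invariant under inversions. So an inversion with centre $o\notin M$ takes a solution of $\mathcal Lf=0$ to the solution whose value at the image of $x$ is $\|x-o\|^{d-2}f(x)$. Choose $o$ so that $\|x-o\|$ is not constant on $M$.

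*Existence for $d\ge5$.* Let $N$ be 2-connected with $\alpha(N)=0$. By Lemma 2 it suffices to show that $N$ is positive.

If $d=5$ or $6$, then $N$ is a standard sphere or a connected sum of copies of $S^3\times S^3$ [33]. These are positive by Lemma 4, since the product of two unit three-spheres has $V=6$.

Let $d\ge7$. We use two results.

- A closed spin manifold with $\alpha=0$ is spin bordant to the total space $E$, possibly empty, of an $\mathbb{HP}^2$-bundle with structure group $PSp(3)$ over a closed base $B$ [34], [25].
- A closed 2-connected manifold of dimension at least seven can be obtained, from any manifold spin bordant to it, by surgeries of codimension at least four ([26, Lemma 4.2], [7, Proposition 3.4]).

The group $PSp(3)$ acts orthogonally on the Hermitian matrices and preserves the embedded $\mathbb{HP}^2$. So $E$ lies in a Euclidean vector bundle over $B$, which embeds isometrically in a trivial bundle $B\times\mathbb R^{D'}$. Embed $B$ in an orthogonal Euclidean factor. Then Lemma 3 shows that $E$ is positive. Hence $E\sqcup S^d$ is positive, and by Lemma 4 so is $N$.

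The last assertion of the theorem follows from the first assertion of Lemma 2. ∎

### Proof of Theorem 5.1

*Point 1.* Choose a neighbourhood $U$ of $x_0$ on which $\mathcal Lf$ is bounded below by a positive constant, and which is a box in a chart with first coordinate $f$. By Proposition 1, for large $n$, $E\hat f_h\ge f+c_1h^2$ on $U$ for all $h\in\mathcal H_n$. By Lemma 1(a), there is $T$ such that a.s., for large $n$, $\hat f_h\ge f+r_n$ on $U$ for all $h\in[T\sqrt{r_n},b_n]$.

Put

$$c_2=\min\Big\{1,\ \tfrac12\gamma T^{-d/2}\sqrt{(d-1)\min f/d}\Big\},\qquad S_n=\{x\in U:f(x)=\lambda-c_2r_n\}.$$

The sets $S_n$ satisfy the hypothesis of Lemma 1(c) with $k=d-1$. Taking $\eta=1/2$, a.s. for large $n$ and every $h\in[a_n,T\sqrt{r_n}]$ there is $x\in S_n$ with $\xi_h(x)\ge c_2r_n$.

In both ranges of $h$, some $x\in S_n$ belongs to $L_{\hat f_h}(\lambda)$. This point satisfies $\rho(x,L_f(\lambda))\ge c_2r_n/\max|\nabla f|$, which proves the bound.

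If $M$ carries no exceptional pair, the open set $\{\mathcal Lf>0\}$ is nonempty by Theorem 4.3. If $f$ is constant on no open set, then $\{\mathcal Lf>0,\ \nabla f\ne0\}$ is nonempty too, and its image under $f$ is open.

*Point 2.* There are $c,\varepsilon_0>0$ such that $|\nabla f|\ge c$ on $\{|f-\lambda|\le\varepsilon_0\}$. If $\varepsilon=\sup_M|\hat f_h-f|\le\varepsilon_0$, both $L_{\hat f_h}(\lambda)$ and $L_f(\lambda)$ lie between $L_f(\lambda+\varepsilon)$ and $L_f(\lambda-\varepsilon)$. The gradient flow takes each point of the larger set to the smaller one along a path of length at most $2\varepsilon/c$. The rates follow from Proposition 1 and Lemma 1(a). ∎

### Proof of Theorem 6.1

Call a positive function $u$ on a closed $m$-dimensional manifold $\Sigma\subset\mathbb R^{m+1}$ *exact* if

$$\int_\Sigma\varphi(\|p-p'\|^2)\,u(p')\,dp'=u(p)\int_{\mathbb R^m}\varphi(\|w\|^2)\,dw\tag{A.5}$$

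for every $p\in\Sigma$ and every bounded Borel $\varphi$ that vanishes on $(4,\infty)$. Exactness is preserved by translating $\Sigma$ and by multiplying $u$ by a positive constant. It holds trivially when $m=0$ and $\Sigma$ is a point.

Given an exact $(\Sigma,u)$, translate it into $\{p=(z,r)\in\mathbb R^m\times\mathbb R:r\ge1\}$ and define

$$M=\{(z,r\theta):(z,r)\in\Sigma,\ \theta\in S^2\}\subset\mathbb R^{m+3},\qquad f(z,r\theta)=\frac{u(z,r)}r.$$

Then $M$ is diffeomorphic to $\Sigma\times S^2$, its volume element is $r^2dp\,d\theta$, and

$$\|x-x'\|^2=\|p-p'\|^2+rr'\|\theta-\theta'\|^2.$$

By Archimedes' theorem, the image of $d\theta'$ under $\theta'\mapsto\|\theta-\theta'\|^2$ is $\pi$ times Lebesgue measure on $[0,4]$. Since $rr'\ge1$, for $a\ge0$ we get

$$\int_{S^2}\varphi\big(a+rr'\|\theta-\theta'\|^2\big)d\theta'=\frac\pi{rr'}\int_0^\infty\varphi(a+s)\,ds=\frac{\Phi(a)}{rr'},$$

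where $\Phi(a)=\int_{\mathbb R^2}\varphi(a+\|w\|^2)dw$ also vanishes on $(4,\infty)$. Therefore, by (A.5),

$$\int_M\varphi(\|x-x'\|^2)f(x')\,dx'=\frac1r\int_\Sigma\Phi(\|p-p'\|^2)u(p')\,dp'=f(x)\int_{\mathbb R^{m+2}}\varphi(\|w\|^2)\,dw.$$

So $(M,f)$ is exact.

Start from a point and repeat this step $d/2$ times. At the last step $m\ge2$, so $r$ is not constant on $\Sigma$. Hence $u/(r+c)$ is constant for at most one $c\ge0$, and the translation can be chosen so that $f$ is not constant. Normalizing $f$ gives (6.1).

If $K$ vanishes on $[1,\infty)$ and $h\le2$, then (6.1) gives $E\hat f_h=f$. For a general kernel, only distances greater than $2$ contribute to the bias, which is therefore $O(e^{-c/h^2})$. For $h=1/\log n$ this is $o(1/n)$, while $s_h=n^{-1/2}(\log n)^{(d+1)/2}$. Lemma 1(a) and Theorem 5.1(2) complete the proof. ∎
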